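# ON NONPARAMETRIC TESTS FOR CONE-VALUED SIGNALS: BETWEEN DETECTION AND POSITIVITY

Claude

*Autonomous unpublished manuscript*

A vector signal of Hölder smoothness $\beta$ is observed in white noise, and we test whether its values stay in a given closed cone. For a linear subspace the minimax resolution is known to be $n^{-2\beta/(4\beta+1)}$. For a half-line it is essentially the "plug-in" rate $n^{-\beta/(2\beta+1)}$. We show that these are the two ends of a sequence of exact rates $n^{-\beta/(2\beta+1-1/m)}$, $m=2,4,6,\dots$, where $m$ is the degree of the nonnegative polynomials needed to cut out the cone. We compute $m$ for nonsingular systems of homogeneous equations, for hyperplane arrangements, and for the hypotheses of sparsity, low rank and multiple eigenvalues.

We also show that, for a cone which is smooth off its vertex, the plug-in exponent can be improved if and only if the cone is an algebraic set. In dimension three we give a criterion that covers all cones.

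## 1. Introduction

Suppose that a signal $f:[0,1]\to\mathbb R^d$ is observed through

$$dX(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le1,\tag{1}$$

where $W$ is a standard Wiener process in $\mathbb R^d$ and $d$ is fixed. The signal lies in the Hölder ball $\Sigma=\Sigma(\beta,L)$, $\beta>0$. That is, with $\ell$ the largest integer less than $\beta$,

$$|f(t)|\le L,\qquad |f^{(\ell)}(t)-f^{(\ell)}(t')|\le L|t-t'|^{\beta-\ell}.$$

Let $K\ne\mathbb R^d$ be a nonempty closed cone: $\lambda K=K$ for all $\lambda>0$. Convexity is not required. Write $\rho(x)$ for the Euclidean distance from $x$ to $K$, so that

$$\Phi_r[f]=\Big(\int_0^1\rho^r(f(t))\,dt\Big)^{1/r},\qquad1\le r<\infty,$$

is the $L_r$-distance from $f$ to the cone of $K$-valued functions. Following Juditsky and Nemirovski [9], we consider two problems:

(I) Estimate $\Phi_r[f]$.

(II) Test $H_0$: "$f(t)\in K$ for all $t$" against $H_\varepsilon$: "$\Phi_r[f]\ge\varepsilon$."

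Let $\mathcal R^*_{\rm est}(n)$ be the minimax mean absolute error over $\Sigma$ in (I). Let $\mathcal R^*(n)$ be the infimum of those $\varepsilon$ for which some test, possibly randomized, has worst-case error probabilities over $\Sigma$ that sum to at most $1/8$. Substituting an estimate of $f$ into $\Phi_r$ gives

$$\mathcal R^*(n)\le C\,\mathcal R^*_{\rm est}(n)\le C'n^{-\beta/(2\beta+1)}.\tag{2}$$

For $d=1$ there are two kinds of cones, and they behave in opposite ways. If $K=\{0\}$ and $r\le2$, then $\mathcal R^*(n)\asymp n^{-2\beta/(4\beta+1)}$ (Ingster [8]). If $K$ is a half-line, then (2) is sharp up to logarithmic factors [9]. This contrast suggests the following question.

(?) *Which property of the half-line makes it so hard to test, and are there cones whose difficulty lies strictly between these two?*

The answer turns on the polynomials that vanish on $K$. Put

$$\varepsilon_m(n)=n^{-\beta/(2\beta+1-1/m)}.$$

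Thus $\varepsilon_2$ is the rate of [8] and $\varepsilon_\infty$ is the plug-in rate. We attach to every cone two orders $m_-\le m_+$, which bound $\mathcal R^*(n)$ from below and from above. For many natural cones they have a common value $m$, and then

$$\mathcal R^*(n)\asymp\varepsilon_m(n)\qquad\text{for all }\beta>0\text{ and }1\le r\le m,\tag{3}$$

with no logarithmic factors. For instance, the hypothesis that a matrix signal has rank at most $k$ at every $t$ has $m=2k+2$. The hypothesis $f_1^2=f_2^2$ has $m=4$, so its resolution is $n^{-4\beta/(8\beta+3)}$. The hypothesis $f_1=|f_2|$, on the other hand, has the same exponent as positivity. So does every cone that is not *algebraic*, that is, not the zero set of a polynomial.

These results relate to earlier work as follows.

1. The rate $\varepsilon_m$ was found by Lepski, Nemirovski and Spokoiny [11] for a different problem, the estimation of $\|f\|_m$ with even $m$; see also [7]. One cannot obtain (3) by estimating the distance to $K$. We show that (I) has the plug-in exponent for every cone other than a subspace.

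2. Comminges and Dalalyan [4] studied null hypotheses defined by one quadratic functional of the whole signal, whereas ours impose a constraint at each $t$. Blanchard, Carpentier and Gutzeit [1] obtained intermediate rates in a sequence model, up to logarithms, by inflating an orthant by a suitably tuned radius. Tests of rank in nonparametric regression were developed in [5, 6]. We are not aware of minimax rates for those problems, or of earlier results that link the exponent in (II) to the algebraic geometry of $K$.

3. Several of our tools are borrowed. Priors with matching moments come from [9, 11]. The role of the first $2k$ moments is familiar from mixtures with $k$ atoms [14]. The order $m_-$ is closely related to the core variety of the truncated moment problem [2]. Unbiased estimation by adding imaginary noise is used in [11], and truncated multilevel expansions of integral functionals appear in [10, 13].

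Section 2 states the results and Section 3 describes the test. Lower bounds are proved in Section 4, upper bounds in Section 5, and the orders are computed in Section 6. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on $f\in\Sigma$, and $n$ is large.

## 2. Bounds on $\mathcal R^*(n)$

The *lower order* $m_-$ of $K$ is the least integer $m$ with the following property: if two finitely supported probability measures on $\mathbb R^d$ have the same moments up to order $m$, and one of them is supported on $K$, then so is the other.

The *upper order* $m_+$ is the least integer $m$ for which there is a constant $C$ with the following property: for every $x\notin K$, some polynomial $Q$ satisfies

$$Q|_K=0,\qquad Q(x)=1,\qquad0\le Q(y)\le C\Big(1+\frac{|y-x|}{\rho(x)}\Big)^m\quad\forall y\in\mathbb R^d.\tag{4}$$

An order is infinite if no such integer exists.

The last inequality in (4) forces $\deg Q\le m$. Conversely, if $\deg Q\le m$, it suffices to bound $Q$ by a constant on the ball $|y-x|\le\rho(x)$. Integrating $Q$ against the two measures shows that $m_-\le m_+$. Comparing $\delta_0$ with $(\delta_x+\delta_{-x})/2$ shows that $m_-\ge2$.

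**THEOREM 1.** *Let $m\ge2$ be an integer.*

(i) *If $m\le m_-$, then $\mathcal R^*(n)\ge c\,\varepsilon_m(n)$.*

(ii) *If $m\ge\max(m_+,r)$, then $\mathcal R^*(n)\le C\,\varepsilon_m(n)$.*

In the next statement, spaces of matrices carry the Frobenius norm.

**THEOREM 2.** *In each of the following cases $m_-=m_+=m$, and hence (3) holds.*

(a) *$K\ne\{0\}$ is the common zero set of forms $P_1,\dots,P_s$ of degrees $k_1\le\dots\le k_s$. These forms generate the ideal of polynomials vanishing on $K$, and their gradients are linearly independent at each point of $K\setminus\{0\}$. Here $m=2k_s$.*

(b) *$K$ is a union of $k$ distinct hyperplanes. Here $m=2k$.*

(c) *$K$ consists of the vectors with at most $k<d$ nonzero coordinates, or of the $d_1\times d_2$ matrices of rank at most $k<\min(d_1,d_2)$. Here $m=2k+2$.*

(d) *$K$ consists of the symmetric $k\times k$ matrices with a multiple eigenvalue, $k\ge2$. Here $m=k(k-1)$.*

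(e) *$K\subset\mathbb R^3$ is the union of the eight lines spanned by $(i,j,1)$, where $i,j\in\{-1,0,1\}$ are not both zero. Here $m=6$.*

Case (a) includes the zero set of any irreducible form that takes both signs and has no singular real zero other than the origin ([3], Theorem 4.5.1).

REMARK 1. The customary way to test a system of equations is to add up their squares. Case (e) shows that this need not give the right degree. The product of the second differences in the first two coordinates annihilates polynomials of degree at most 3. Hence any such polynomial that vanishes on the eight lines also vanishes at $(0,0,1)$. Sums of squares in (4) would therefore require $m\ge8$. The optimal rate $\varepsilon_6$ is reached with a nonnegative sextic that is not a sum of squares, of the kind constructed by Hilbert and Robinson (see [12]).

We turn to the first half of (?). Call $K$ *hard* if $\mathcal R^*(n)=n^{-\beta/(2\beta+1)+o(1)}$. Call it *easy* if $\mathcal R^*(n)=O(n^{-\beta/(2\beta+1)-\gamma})$ for some $\gamma>0$.

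The *tangent cone* of $K$ at $z\in K$ is the set of limits of $(z_j-z)/\lambda_j$, where $z_j\in K$ and $\lambda_j\downarrow0$. At the origin it is $K$ itself. A nonempty closed set $A$ is a *limit of $K$* if $\rho(a_j+\cdot)\to\operatorname{dist}(\cdot,A)$ locally uniformly for some sequence $a_j\in\mathbb R^d$. Every sequence with bounded $\rho(a_j)$ has a subsequence that produces a limit.

**THEOREM 3.** *Let $1\le r<\infty$.*

(i) *If $K$ is not algebraic, it is hard for every $\beta$.*

(ii) *If $K$ is algebraic but one of its tangent cones is not, then $K$ is hard for all sufficiently large $\beta$.*

(iii) *If all limits of $K$ are zero sets of polynomials of bounded degree, then $K$ is easy for every $\beta$.*

**COROLLARY.** *If $K\setminus\{0\}$ is an embedded $C^1$ submanifold, then $K$ is easy when it is algebraic and hard otherwise. If $d\le3$, an arbitrary cone is easy for every $\beta$ if and only if all its tangent cones are algebraic.*

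REMARK 2. An algebraic cone is symmetric about the origin, so a convex algebraic cone is a subspace. Thus convex cones exhibit only the two exponents of [8] and [9], and the intermediate rates require nonconvex cones. Singularities also matter. The cubic cone $x_2^2x_3=x_1^3$ has $m_-\le6$, but its tangent cone at $(0,0,1)$ is a half-plane. We shall see that this cone is hard for all $\beta\ge1$.

For problem (I) there is no such variety of exponents.

**THEOREM 4.** *Unless $K$ is a linear subspace and $r$ is an even integer, $\mathcal R^*_{\rm est}(n)=n^{-\beta/(2\beta+1)+o(1)}$.*

We do not determine the exact rate for $r>m_+$, or for a general cone with $m_-<m_+$. Nor do we claim that Theorem 3 covers all cones when $d\ge4$.

## 3. The test

One would like to estimate $\int Q(f(t))\,dt$ for a nonnegative polynomial $Q$ vanishing on $K$. There are two obstacles.

1. A single $Q$ can be very flat near the vertex and much steeper elsewhere, so that noise from one region hides violations in another. We therefore let $Q$ depend on a pilot estimate of $f(t)$.

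2. Smoothing moves a $K$-valued signal off a nonconvex cone. Along most of $K$ the polynomial may vanish only to order 2, while a violation near the vertex registers only at order $m$. To keep the bias small enough, we smooth the different factors of each monomial at different resolutions.

The local polynomials are supplied by the next lemma.

**LEMMA 1.** *If $m\ge m_+$, there is a Borel family $\{Q_a:a\in\mathbb R^d\}$ of polynomials vanishing on $K$ such that, for all $a$ and $y$,*

$$c\,\frac{\rho^m(y)}{(1+|y-a|)^m}\le Q_a(y)\le C\big(1+\rho(a)+|y-a|\big)^m.\tag{5}$$

Set

$$N=\lceil n^{1/(2\beta+1)}\rceil,\qquad\sigma=N^{-\beta},\qquad\delta=N^{-\beta/(2\beta+1-1/m)},\qquad u=f/\sigma.$$

Note that

$$\sigma\delta^{1/m}=N^{-\beta(2\beta+1)/(2\beta+1-1/m)}\le\varepsilon_m(n).\tag{6}$$

Let $S_j$ be the orthogonal projector in $L_2$ onto the functions that are polynomials of degree at most $\ell$ on each of $2^jN$ equal cells of $[0,1]$.

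**ALGORITHM 1.**

*Step 1.* Generate an independent Wiener process $\widetilde W$, and put $X'=X+n^{-1/2}\widetilde W$ and $X''=X-n^{-1/2}\widetilde W$. These are independent copies of (1) with $n/2$ in place of $n$. Compute

$$a=\sigma^{-1}S_0\dot X',\qquad Y_0=\sigma^{-1}S_0\dot X''-a,\qquad Y_j=\sigma^{-1}(S_j-S_{j-1})\dot X''\quad(j\ge1).$$

With $v_0=S_0u-a$ and $v_j=(S_j-S_{j-1})u$, we have

$$u=a+\sum_{j\ge0}v_j,\qquad Y_j=v_j+\xi_j.$$

The $\xi_j$ are centered Gaussian processes with known laws. They are independent of each other and of $X'$.

*Step 2.* Expand the local polynomial about the pilot:

$$Q_{a(t)}(a(t)+v)=\sum_{k=0}^mB_k(t)[v^{\otimes k}],\tag{7}$$

where $B_k(t)$ is a linear functional on $k$-tensors. For $\mathbf j=(j_1,\dots,j_k)\in\mathbb Z_+^k$ put $|\mathbf j|=\sum_lj_l$ and $j^*=\max_lj_l$. Let $\mathcal J_k$ be the finite set of those $\mathbf j$ for which

$$N^{-1/2}2^{(|\mathbf j|-j^*)/2}\le2^{-\beta|\mathbf j|}.\tag{8}$$

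Let $\zeta=(\zeta_j)$ be an independent copy of $(\xi_j)$, and let $E_\zeta$ denote expectation over $\zeta$ alone. With $\mathrm i=\sqrt{-1}$, define

$$\widehat J=\int_0^1B_0\,dt+\sum_{k=1}^m\sum_{\mathbf j\in\mathcal J_k}\int_0^1B_k(t)\Big[E_\zeta\bigotimes_{l=1}^k\big(Y_{j_l}(t)+\mathrm i\zeta_{j_l}(t)\big)\Big]dt.$$

*Step 3.* Accept $H_0$ if and only if the event

$$\Omega=\Big\{\sup_t\rho(a(t))\le\ln n\Big\}$$

occurs and $\widehat J\le A_0\delta$. Here $A_0$ is a sufficiently large constant.

## 4. Proofs of the lower bounds

### 4.1. Translation to the space of sequences

Fix $m\ge2$, and let $\mu_0,\mu_1$ be finitely supported probability measures on $\mathbb R^d$ whose moments of order less than $m$ coincide. Fix a smooth $g\ge0$ supported in $(0,1)$, with $\|g\|_2=1$. For $\kappa\in(0,1]$ put

$$M=\lceil\varepsilon_m(n)^{-1/\beta}\rceil,\qquad\tau=\kappa M^{-\beta},\qquad f_\theta(t)=\tau\sum_{i=0}^{M-1}\theta_i\,g(Mt-i).$$

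Let $\mathbf P_j$ be the law of $X$ when $f=f_\theta$ and the $\theta_i$ are independent with law $\mu_j$. The bumps have disjoint supports, so all these signals lie in $\Sigma$ if $\kappa$ is a small constant.

**LEMMA 2.** *If $\kappa$ is a sufficiently small constant, the total variation distance between $\mathbf P_0$ and $\mathbf P_1$ is at most $1/4$.*

PROOF. The normalized integrals of the $M$ bumps against $dX$ are sufficient statistics. Given $\theta$, they are independent with laws $\mathcal N(\alpha\theta_i,I_d)$, where

$$\alpha^2=n\tau^2/M\le\kappa^2M^{-1/m}.$$

Under $\mathbf P_j$ each of them has density

$$p_j(y)=\int\exp\{\alpha\langle x,y\rangle-\alpha^2|x|^2/2\}\,\mu_j(dx)$$

with respect to $\mathcal N(0,I_d)$.

The $k$th derivative of the integrand at $\alpha=0$ is a polynomial of degree at most $k$ in $x$. Taylor's formula therefore gives $|p_1(y)-p_0(y)|\le C\alpha^me^{C|y|}$. Also $p_0(y)\ge ce^{-C|y|}$. These constants do not depend on $\kappa$.

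Hence the $\chi^2$-divergence for one statistic is at most $C\alpha^{2m}\le C\kappa^{2m}/M$. For all $M$ statistics it is at most $\exp(C\kappa^{2m})-1$, which is small for small $\kappa$. □

Since $\rho$ is positively homogeneous, the law of large numbers gives, under the $j$th prior,

$$\tau^{-1}\Phi_r[f_\theta]\longrightarrow\|g\|_r\Big(\int\rho^r\,d\mu_j\Big)^{1/r}\quad\text{in probability}.\tag{9}$$

### 4.2. Proof of Theorem 1(i)

Since $m-1<m_-$, we can choose the measures so that $\mu_0$ is supported on $K$ and $\mu_1$ is not. The first prior then satisfies $H_0$. By (9), the second satisfies $H_{c\tau}$ with probability tending to one. By Lemma 2, the error probabilities of any test of these hypotheses sum to at least $3/4-o(1)$. Finally, $\tau\asymp\varepsilon_m(n)$. □

### 4.3. Proof of Theorem 3(i)

If $K$ is not algebraic, there is a point $x\notin K$ at which every polynomial vanishing on $K$ also vanishes. Fix $m$. On polynomials of degree at most $m$, evaluation at $x$ is then a finite linear combination $\nu_+-\nu_-$ of evaluations at points of $K$, where $\nu_\pm$ are positive measures.

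As in [9], Section 4.4.3, normalize $\nu_+$ and $\nu_-+\delta_x$, which have equal masses. This shows that $m_->m$. Thus $m_-=\infty$, and the claim follows from Theorem 1(i) and (2). □

### 4.4. Proof of Theorem 3(ii)

Let the tangent cone $T$ at $z$ be nonalgebraic. Rescaling $z$ does not change $T$, so we may assume that $|z|\le L/2$.

*Step 1.* We claim that there is an integer $k$ such that, for every $x\in T$, some map $\phi_x$ analytic near $0$ satisfies

$$\phi_x(0)=x,\qquad z+s^k\phi_x(s)\in K\quad\text{for small }s\ge0.\tag{10}$$

Let $\psi_x(\lambda)$ be the lexicographically first among the points of $(K-z)/\lambda$ nearest to $x$. This is a semialgebraic function of $(x,\lambda)$. Hence each coordinate of $\psi_x(\cdot)$ satisfies a nontrivial polynomial equation whose degree is bounded by some $D$ independent of $x$.

Moreover, $|\psi_x(\lambda)-x|\le|x|$. By Puiseux's theorem, $\psi_x(\lambda)$ is a convergent power series in $\lambda^{1/k}$ for small $\lambda>0$, with $k=D!$. Since $x\in T$, its constant term is $x$. This proves (10).

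*Step 2.* Fix $m$ and construct $\mu_0,\mu_1$ for the set $T$ as in Section 4.3. In Section 4.1 take $g=g_0^k$, with $g_0\ge0$ smooth. Lemma 2 applies equally to the signals $z+f_\theta$.

The measure $\mu_1$ has an atom $x\notin T$. By the definition of $T$, $\rho(z+\lambda x)\ge c\lambda$ for small $\lambda>0$. So under the second prior $\Phi_r[z+f_\theta]\ge c\tau$ with probability tending to one.

Under the first prior, replace $z+f_\theta$ on the $i$th cell by

$$z+\tau g(Mt-i)\,\phi_{\theta_i}\big(\tau^{1/k}g_0(Mt-i)\big).$$

By (10) the new signal is $K$-valued, and it belongs to $\Sigma$ for small $\kappa$. It differs from $z+f_\theta$ by $O(\tau^{1+1/k})$ in the uniform norm. If $\beta\ge k/2$, this is $o(n^{-1/2})$, so the law of $X$ changes by $o(1)$ in total variation.

Thus, for $\beta\ge k/2$, we have $\mathcal R^*(n)\ge c_m\varepsilon_m(n)$ for every $m$. □

For the cubic cone of Remark 2 and $z=(0,0,z_3)$ with $z_3>0$, we have $T=\{x_1\ge0,\ x_2=0\}$. Then (10) holds with $k=2$ and

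$$\phi_x(s)=\big(x_1,\ s\,x_1^{3/2}(z_3+s^2x_3)^{-1/2},\ x_3\big).$$

This gives the range $\beta\ge1$ stated there.

### 4.5. Proof of Theorem 4

Suppose that $\rho^r$ is a polynomial. It is nonzero, nonnegative and homogeneous of degree $r$, so $r$ is even and $K=-K$. Also, $\rho$ is differentiable off $K$, so every point has a unique nearest point in $K$. By the Bunt–Motzkin theorem, a closed subset of $\mathbb R^d$ with this property is convex. Hence $K$ is a subspace.

In all other cases, for each $m$, some finitely supported signed measure annihilates the polynomials of degree less than $m$ but does not annihilate $\rho^r$. Take its normalized positive and negative parts as $\mu_0$ and $\mu_1$. The two limits in (9) then differ, and Lemma 2 gives $\mathcal R^*_{\rm est}(n)\ge c_m\varepsilon_m(n)$. Since $m$ is arbitrary, (2) completes the proof. □

## 5. Proofs of the upper bounds

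### 5.1. Proof of Lemma 1

It suffices to treat $a\in\mathbb Z^d$. Rounding a general $a$ to the lattice changes only the constants and gives a Borel family.

Let $\mathcal Q_a$ be the set of polynomials that vanish on $K$ and satisfy

$$0\le Q(y)\le(1+\rho(a)+|y-a|)^m\qquad\forall y.$$

This is a compact subset of the space of polynomials of degree at most $m$. Among the bases of its linear span that consist of elements of $\mathcal Q_a$, choose one with the largest absolute determinant. Let $Q_a$ be the sum of its elements. The upper bound in (5) is then clear.

By Cramer's rule, every $Q\in\mathcal Q_a$ has coordinates in $[-1,1]$ in this basis. The basis elements are nonnegative, so $Q\le Q_a$ pointwise.

Now let $x\notin K$, and take $Q$ from (4). Then

$$\rho^m(x)Q(y)\le C(\rho(x)+|y-x|)^m\le C(1+2|x-a|)^m(1+\rho(a)+|y-a|)^m.$$

Hence $C^{-1}(1+2|x-a|)^{-m}\rho^m(x)\,Q$ belongs to $\mathcal Q_a$. Evaluating it at $x$ gives the lower bound in (5). □

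### 5.2. Accuracy of $\widehat J$

Taylor's formula on each cell gives $\|f-S_jf\|_\infty\le C(2^jN)^{-\beta}$. The kernel of $S_j$ is bounded by $C2^jN$, and $N/(n\sigma^2)\le C$. Consequently,

$$\|v_j\|_\infty\le C2^{-j\beta}\quad(j\ge1),\qquad E|\xi_j(t)|^2\le C2^j\quad(j\ge0).\tag{11}$$

Moreover, $\xi_j(t)$ and $\xi_j(t')$ are independent when $|t-t'|>2^{1-j}/N$.

Put $w(t)=1+|v_0(t)|$. The process $v_0$ has the law of $\xi_0$. On each of the $N$ cells it is a polynomial, in the rescaled variable, whose coefficients are Gaussian with bounded variance. So all moments of $w(t)$ are bounded uniformly in $t$ and $n$, and

$$|u-a|\le Cw,\qquad P\Big\{\sup_tw(t)\le C\sqrt{\ln n}\Big\}\to1.\tag{12}$$

The next proposition does not use the particular choice of $Q_a$.

**PROPOSITION 1.** *Let $m\ge2$. Let $\{Q_a\}$ be any Borel family of polynomials of degree at most $m$, and suppose that the coefficients in (7) satisfy $\|B_k(t)\|\le b(t)$, where $b$ is determined by $X'$. Put*

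$$J=\int_0^1Q_{a(t)}(u(t))\,dt,\qquad\Lambda^2=\int_0^1b^2w^{2m}\,dt.$$

*Then $E\{(\widehat J-J)^2\mid X'\}\le C\delta^2\Lambda^2$.*

PROOF. We condition on $X'$, which fixes the $B_k$ and the $v_j$.

*Step 1: omitted terms.* By multilinearity and (11),

$$J=\int B_0\,dt+\sum_{k=1}^m\sum_{\mathbf j\in\mathbb Z_+^k}J_{\mathbf j},\qquad J_{\mathbf j}=\int B_k[v_{j_1}\otimes\dots\otimes v_{j_k}]\,dt,$$

where

$$|J_{\mathbf j}|\le C\Lambda\,2^{-\beta|\mathbf j|}.\tag{13}$$

*Step 2: retained terms.* Substitute $Y_j=v_j+\xi_j$ into the term of $\widehat J$ indexed by $\mathbf j$. We obtain $J_{\mathbf j}$ plus one integral for each nonempty $S\subset\{1,\dots,k\}$. In that integral the entries of

$$H_S(t)=E_\zeta\bigotimes_{l\in S}\big(\xi_{j_l}(t)+\mathrm i\zeta_{j_l}(t)\big)$$

are integrated against fixed functions bounded by $Cb(t)w^m(t)$.

Apply Wick's formula to the product of an entry of $H_S(t)$ and an entry of $H_S(t')$, using independent copies of $\zeta$ in the two factors. Pairings inside one factor contribute zero, because the covariances of $\xi$ and $\mathrm i\zeta$ cancel. Only pairings between the two factors remain.

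By (11), the expected product is therefore at most $C2^{\sum_{l\in S}j_l}$ in absolute value. It vanishes when $|t-t'|>2^{1-\max_{l\in S}j_l}/N$, because the finest component at $t$ is then independent of every component at $t'$.

Integrating over $t$ and $t'$, and using $2|xy|\le x^2+y^2$, we bound the second moment of the integral by

$$C\Lambda^2N^{-1}2^{\sum_{l\in S}j_l-\max_{l\in S}j_l}\le C\Lambda^2N^{-1}2^{|\mathbf j|-j^*}.\tag{14}$$

*Step 3: summation.* For each $\mathbf j$, rule (8) selects the smaller of the errors given by (13) and (14). Pad all multi-indices with zeros to length $m$. By Minkowski's inequality, the conditional root mean square error is at most

$$C\Lambda\sum_{\mathbf j\in\mathbb Z_+^m}\min\big\{N^{-1/2}2^{(|\mathbf j|-j^*)/2},\ 2^{-\beta|\mathbf j|}\big\}.$$

Put $s=|\mathbf j|$, $e=mj^*-s\ge0$ and $\omega=(1-1/m)/2>0$. Then $(|\mathbf j|-j^*)/2=\omega s-e/(2m)$. The pair $(s,e)$ determines $j^*$, and each $j_l$ lies in $[j^*-e,j^*]$. So at most $(e+1)^m$ multi-indices share a given pair.

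For $0<A\le1$, summing two geometric series gives

$$\sum_{s\ge0}\min\{A2^{\omega s},2^{-\beta s}\}\le CA^{\beta/(\beta+\omega)}.$$

The sum over $\mathbf j$ is thus at most

$$C\sum_{e\ge0}(e+1)^m\big(N^{-1/2}2^{-e/(2m)}\big)^{\beta/(\beta+\omega)}\le CN^{-\beta/(2\beta+2\omega)}=C\delta.\qquad\square$$

### 5.3. Proof of Theorem 1(ii)

By (5), we may take $b=C(1+\rho(a))^m$ in Proposition 1.

*The null hypothesis.* Here $u$ is $K$-valued, so $J=0$ and $\rho(a)\le|u-a|\le Cw$. By (12), $P(\Omega)\to1$. Also $E\Lambda^2\le C$, so $E\widehat J^{\,2}\le C\delta^2$. For large $A_0$ the probability of rejection is at most $1/32+o(1)$.

*The alternative.* Suppose that $\Phi_r[f]\ge A_1^{1/m}\varepsilon_m(n)$, where $A_1$ is a constant to be chosen. Since $r\le m$, (6) gives

$$I:=\int\rho^m(u)\,dt\ge(\Phi_r[f]/\sigma)^m\ge A_1\delta.$$

By (5), (12) and the Cauchy–Schwarz inequality,

$$J\ge c\int\rho^m(u)\,w^{-m}\,dt\ge\frac{c\,I^2}{\int\rho^m(u)\,w^m\,dt}.$$

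The denominator has expectation at most $CI$. Hence there is $c_1>0$ such that $J\ge c_1I$ with probability at least $1-1/32$.

On $\Omega$ we have $\rho(a)\le\min\{\rho(u),\ln n\}+Cw$. It follows that

$$E\{\Lambda^2\mathbb 1_\Omega\}\le C\Big(1+\int\min\{\rho(u),\ln n\}^{2m}dt\Big)\le C(1+I\ln^mn).$$

The event $\Omega$ is determined by $X'$. Proposition 1 and Chebyshev's inequality therefore give

$$P\big(\Omega\cap\{|\widehat J-J|>c_1I/2\}\big)\le C\,\frac{\delta^2(1+I\ln^mn)}{I^2}\le\frac C{A_1^2}+\frac{C\delta\ln^mn}{A_1}.$$

Choose $A_1>2A_0/c_1$ so large that the first term on the right is below $1/32$. The second term tends to zero. The probability of acceptance is then at most $1/16+o(1)$, and the two error probabilities sum to less than $1/8$. □

### 5.4. Proof of Theorem 3(iii)

After squaring, we may assume that every limit of $K$ is the zero set of a nonnegative polynomial of degree at most $m$, where $m\ge2$. In particular, $K$ is algebraic.

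*Step 1.* We claim that for each $\eta\in(0,1)$ there is a finite $B$ with the following property. Whenever $\rho(x)\le1$, some polynomial $P_x\ge0$ of degree at most $m$, with coefficients bounded by $B$, satisfies for all $|y|\le1$

$$\rho(x+y)=0\ \Rightarrow\ P_x(y)\le\eta,\qquad\rho(x+y)\ge\eta\ \Rightarrow\ P_x(y)\ge1.\tag{15}$$

Otherwise there are points $x_j$ at which this fails with $B=j$. Along a subsequence they produce a limit $A$, the zero set of some $P\ge0$ of degree at most $m$. Scale $P$ so that $P\ge1$ on the compact set $\{|y|\le1,\ \operatorname{dist}(y,A)\ge\eta/2\}$. By uniform convergence of the distance functions, $P$ satisfies (15) at $x_j$ for all large $j$ in the subsequence. This is a contradiction.

By the Tarski–Seidenberg theorem, the infimum of the admissible $B$ is a semialgebraic function of $\eta$. Such a function grows at most polynomially as $\eta\downarrow0$ ([3], Section 2.6). We may thus take $B=\eta^{-k}$ for some fixed $k$ and all small $\eta$. We may also choose $P_x$ semialgebraically in $x$.

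*Step 2.* Put $\eta=\delta^{1/(k+2)}$. Run Algorithm 1 with the threshold $2\eta$ in place of $A_0\delta$, and with

$$Q_a(a+v)=P_{a/\ln n}(v/\ln n)$$

when $\rho(a)\le\ln n$, and $Q_a=0$ otherwise. Proposition 1 gives

$$E(\widehat J-J)^2\le C\delta^2\eta^{-2k}=C\eta^4.$$

Hence, with probability tending to one uniformly over $\Sigma$, we have $|\widehat J-J|\le\eta$ and $\sup_t|u-a|\le\ln n$. Consider this event.

Under $H_0$, the event $\Omega$ occurs and $J\le\eta$ by (15), so the test accepts.

Conversely, suppose that the test accepts. Then $\rho(u)\le2\ln n$ everywhere and $J\le3\eta$. By (15), the set where $\rho(u)\ge\eta\ln n$ has measure at most $3\eta$. Therefore $\Phi_r[f]\le C\sigma\eta^{1/r}\ln n$.

Thus $\mathcal R^*(n)\le C\sigma\eta^{1/r}\ln n$. Since $\eta$ decays like a power of $n$, the cone is easy. □

### 5.5. Proof of the Corollary

By Theorem 3, it remains to check the condition of (iii) when all tangent cones are algebraic. Let the sequence $a_j$ produce a limit $A$. If it has a bounded subsequence, then $A$ is a translate of $K$. Otherwise we may assume that $|a_j|\to\infty$ and $a_j/|a_j|\to z\in K$.

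If $K$ is a $C^1$ manifold near $z$, then $A$ is a translate of the tangent space at $z$. This settles the first assertion. It also settles the case $d\le2$, where an algebraic cone is $\{0\}$ or a finite union of lines.

Let $d=3$. The intersection of $K$ with the unit sphere is a smooth curve outside finitely many points. Near such a point $z$, it consists of $z$ and finitely many $C^1$ arcs issuing from $z$. If a subsequence of $a_j$ stays at bounded distance from the ray through $z$, then $A$ is a translate of the tangent cone at $z$. If not, then along a subsequence the translated cone over each arc either converges to a plane or leaves every bounded set. In that case $A$ is a union of boundedly many planes.

In all cases $A$ is algebraic, of bounded degree. □

## 6. Proof of Theorem 2

The lower orders are computed with a standard fact on moment cones (compare [2], Corollary 2.2). We give the proof in the form we need.

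**LEMMA 3.** *Let $K=-K$, and let $E=-E$ be a closed cone not contained in $K$. Suppose that every form of degree $2q-2$ that is nonnegative on $E$ and vanishes on $K\cap E$ vanishes on $E$. Then $m_-\ge2q$.*

PROOF. We may assume that $q\ge2$. Let $E_1$ be the set of unit vectors of $E$, and let $V$ be the space of restrictions to $E_1$ of forms of degree $2q-2$. Evaluations at points of $E_1$ generate a convex cone $\mathcal C$ with nonempty interior in $V^*$.

The set $K\cap E_1$ is nonempty, since otherwise $|x|^{2q-2}$ would violate the hypothesis. Choose finitely many of its points whose evaluations span those of all its points. Let $\nu\in\mathcal C$ be the sum of these evaluations.

If $\nu$ were a boundary point of $\mathcal C$, a supporting hyperplane would give a nonzero $F\in V$ with $F\ge0$ and $\nu(F)=0$. This $F$ would vanish on $K\cap E$, contrary to the hypothesis. So $\nu$ is an interior point, and $\nu-\eta\delta_x\in\mathcal C$ for any given $x\in E_1\setminus K$ and small $\eta>0$.

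We now have two finitely supported positive measures on the sphere that agree on forms of degree $2q-2$. One is supported on $K$ and the other charges $x$. Multiplying by powers of $|y|^2$, we see that they agree on forms of every smaller even degree, constants included. Symmetrizing them about the origin makes all odd moments zero. After normalization they are probability measures whose moments agree up to order $2q-1$. □

Condition (4) is invariant under dilations, so in bounding $m_+$ we may take $|x|=1$. Then $\rho(x)\le1$.

*Case (a).* Let $E=\{P_1=\dots=P_{s-1}=0\}$, with $E=\mathbb R^d$ if $s=1$. By the implicit function theorem, $E\not\subset K$.

Let $F$ be a form of degree $2k_s-2$ that is nonnegative on $E$ and vanishes on $K$. Write $F=\sum_iA_iP_i$ with forms $A_i$, where $A_s$ is zero or has degree $k_s-2$. Each $z\in K\setminus\{0\}$ minimizes $F$ on $E$. Hence $\nabla F(z)=\sum_iA_i(z)\nabla P_i(z)$ lies in the span of $\nabla P_1(z),\dots,\nabla P_{s-1}(z)$, which gives $A_s(z)=0$.

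So $A_s$ belongs to the ideal of $K$. Its degree is less than $k_s$, so it belongs to the ideal generated by $P_1,\dots,P_{s-1}$. Thus $F$ vanishes on $E$, and Lemma 3 gives $m_-\ge2k_s$.

For the upper order, independence of the gradients and compactness give $\max_i|P_i(x)|\ge c\rho(x)$ on the unit sphere. For a maximizing $i$, take $Q=(P_i/P_i(x))^2$. Since $P_i$ is Lipschitz on $|y|\le2$, this $Q$ is bounded by a constant on $|y-x|\le\rho(x)$. Hence $m_+\le2k_s$.

*Case (b).* Let $l_1,\dots,l_k$ be linear forms of norm one that define the hyperplanes. A nonnegative form vanishing on $K$ is divisible by each $l_i^2$, so it is zero or has degree at least $2k$. Lemma 3 with $E=\mathbb R^d$ gives $m_-\ge2k$.

Since $|l_i(x)|\ge\rho(x)$, the polynomial $Q=\prod_i(l_i/l_i(x))^2$ satisfies (4) with $m=2k$.

*Case (c).* Let $E$ be the space of vectors supported on the first $k+1$ coordinates, or of matrices supported on the first $k+1$ diagonal entries. Then $K\cap E$ is a union of $k+1$ hyperplanes of $E$. As in (b), $m_-\ge2k+2$.

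For vectors, the $k+1$ coordinates of $x$ that are largest in modulus have modulus at least $\rho(x)/\sqrt d$. Take $Q(y)=\prod(y_i/x_i)^2$, the product being over these coordinates.

For matrices, orthogonal invariance lets us assume that $x$ is diagonal, with its singular values in decreasing order. Let $y_\circ$ denote the leading $(k+1)\times(k+1)$ block of $y$. Then $\|x_\circ^{-1}\|\le C/\rho(x)$, and we take

$$Q(y)=\det(x_\circ^{-1}y_\circ)^2=\det\big(I+x_\circ^{-1}(y-x)_\circ\big)^2.$$

In both cases (4) holds with $m=2k+2$.

*Case (d).* In the space $E$ of diagonal matrices, $K\cap E$ is a union of $k(k-1)/2$ hyperplanes. Hence $m_-\ge k(k-1)$.

Let $\lambda_i(y)$ be the ordered eigenvalues of $y$. The discriminant $D(y)=\prod_{i<j}(\lambda_i(y)-\lambda_j(y))^2$ is a nonnegative polynomial in the entries of $y$. Each eigenvalue gap of $x$ is at least $\rho(x)$. By Weyl's inequality, a gap changes by at most $2|y-x|$ in passing from $x$ to $y$. So $Q=D/D(x)$ satisfies (4) with $m=k(k-1)$.

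*Case (e).* In the plane $y_3=1$, each side of the square $[-1,1]^2$ contains three of the eight points. A nonnegative quartic form vanishing on $K$ has three double zeros on the line through each side, so it vanishes on that line. It therefore vanishes on four planes, and is zero by the argument of (b). Lemma 3 gives $m_-\ge6$.

Put $F_1=y_1^3-y_1y_3^2$ and $F_2=y_2^3-y_2y_3^2$. Their common zero set consists of $K$ and the line through $(0,0,1)$, and their gradients are independent on $K\setminus\{0\}$. Robinson's form

$$R=F_1^2+F_2^2+(y_1^2-y_3^2)(y_2^2-y_3^2)(y_3^2-y_1^2-y_2^2)$$

is nonnegative ([12], formula (1.2)); this is Schur's inequality for $y_1^2,y_2^2,y_3^2$. It vanishes on $K$, and $R(0,0,1)=1$.

Hence $P=R+F_1^2+F_2^2$ has zero set $K$ and satisfies $P\ge c\rho^2$ on the unit sphere. Since $P$ and $\nabla P$ vanish on $K$, we also have $P\le C\rho^2$ on $|y|\le2$. So $Q=P/P(x)$ is bounded by a constant on $|y-x|\le\rho(x)$, and $m_+\le6$.

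In every case the inequality $m_-\le m_+$ completes the proof. □
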